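# THE LARGEST LINEAR CLASSES OF EIGENVALUE COMPLEMENTARITY PROBLEMS WITH LOCAL ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Jelitte and Schönefeld proved a local Lipschitzian error bound for the eigenvalue complementarity problem on $\mathbb R^n_+$ with pencil $\lambda B-A$, where $A$ and $B$ are symmetric and $B$ is positive definite. We determine how far symmetry can be replaced by other linear conditions. Let $B$ be any positive definite matrix, symmetric or not. We show that a linear space of matrices $A$ for which the bound holds at all solutions has dimension at most $n(n+1)/2$, and we find all spaces that attain this dimension. If $n\ge3$ and no row of $B$ is entrywise positive, then such a space consists of symmetric problems, up to a scaling of the rows. A symmetric $B$ with a positive row admits further spaces, which cannot be symmetrized in this way. If only a Hölderian bound with a fixed exponent is required, the dimension is still at most $n^2/2+O(n)$.

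2020 *Mathematics Subject Classification.* 90C33, 90C31, 15A30, 15A22.

*Key words and phrases.* Eigenvalue complementarity problem, local error bound, linear space of matrices, Gerstenhaber-type theorem.

## 1. Introduction

We consider the linear *eigenvalue complementarity problem* (EiCP), which asks for $x\in\mathbb R^n\setminus\{0\}$ and $\lambda\in\mathbb R$ with

$$x\ge0,\qquad(\lambda B-A)x\ge0,\qquad x^\top(\lambda B-A)x=0. \tag{1.1}$$

Background can be found in [10, 13], and recent work on the symmetric case in [12]. The matrix $B=(b_{ij})\in\mathbb R^{n\times n}$ is always positive definite, in the sense that $x^\top Bx>0$ for $x\ne0$. It need not be symmetric. For $x\neq0$, put

$$f(x):=\frac{x^\top Ax}{x^\top Bx},\qquad H(x):=(f(x)B-A)x,\qquad F(x):=\min\{x,H(x)\},$$

with a componentwise minimum. Then $(x,\lambda)$ solves (1.1) exactly if $F(x)=0$ and $\lambda=f(x)$. Let $X^*$ be the set of zeros of $F$. We say that $F$ provides a *local error bound with exponent* $\gamma>0$ at $x^*\in X^*$ if, for some $c>0$,

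$$c\,\operatorname{dist}[x,X^*]\le\|F(x)\|^\gamma\quad\text{for all }x\text{ near }x^*. \tag{1.2}$$

If no exponent is mentioned, we mean the Lipschitzian case $\gamma=1$. Bounds of this kind underlie the fast convergence of Newton-type methods near nonisolated solutions [5, 15].

Fischer, Jelitte and Schönefeld [6, Corollary 3.18] proved that $F$ provides a local error bound at every solution if $A$ and $B$ are symmetric. Symmetry imposes $n(n-1)/2$ linear equations on $A$. A linear complementarity problem, by comparison, has a local error bound for every matrix [11]. It is therefore natural to ask whether fewer equations, or different ones, would suffice for the EiCP. We call a linear space $\mathcal V\subset\mathbb R^{n\times n}$ *admissible* for $B$ if, for every $A\in\mathcal V$, the mapping $F$ provides a local error bound at every point of $X^*$.

Our first result (Theorem 3.6) is that fewer equations never suffice: every admissible space satisfies

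$$\dim\mathcal V\le\frac{n(n+1)}2. \tag{1.3}$$

More generally, for each integer $p\ge1$, a space of dimension greater than $n(n+1)/2+(p-1)n$ contains a matrix for which, at some solution, (1.2) fails for all $\gamma>1/(p+1)$.

Our second result (Theorem 3.13) lists, for every $B$ and $n\ge2$, all admissible spaces with equality in (1.3). If $n\ge3$ and no row of $B$ is entrywise positive, they are the spaces $\{A\mid GA\text{ is symmetric}\}$, where $G$ is a positive diagonal matrix such that $GB$ is symmetric. For such $B$, the theorem of [6] is thus the only one of its size, apart from row scaling. A positive row of $B$ can give rise to other spaces, in which the entries above the diagonal in some columns of $A$ are unrestricted.

We know of no earlier results of this type for complementarity problems. The closest ones concern ordinary eigenvalues. Gerstenhaber [8] determined the largest spaces of nilpotent matrices, Dobovišek [4] treated spaces of real diagonalizable matrices, and Omladič and Šivic [9] treated spaces of matrices with few distinct eigenvalues. For diagonalizable matrices, the analogue of (1.3) is immediate, since a larger space contains a nonzero strictly upper triangular matrix. For the EiCP, however, a Jordan block need not destroy the error bound, and there are $B$ for which all strictly upper triangular matrices have it (Section 3.4).

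Instead, we combine the solvability of strongly monotone linear complementarity problems with a dimension estimate for spaces of linear mappings. This estimate, proved in Section 2, extends a bound of Atkinson [1] from single vectors to tuples of vectors. Its proof develops a first-order argument that goes back to Flanders [7]. The idea of using Atkinson's bound for Gerstenhaber-type theorems is due to de Seguins Pazzis [14].

## 2. Deficient spaces of linear mappings

This section does not involve complementarity. After fixing notation, we show that a space of mappings whose values cannot be prescribed freely on $k$ vectors has a projection of small dimension.

### 2.1. Preliminaries

We write $\Delta(r):=r(r+1)/2$, so that

$$\Delta(j+r)=\Delta(j)+\Delta(r)+jr. \tag{2.1}$$

Let $X,U$ be Euclidean spaces, and let $\mathcal S$ be a linear space of linear mappings from $X$ to $U$. For a subspace $Y\subset U$ with orthogonal projection $P_Y$, define

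$$P_Y\mathcal S:=\{P_YM\mid M\in\mathcal S\},\qquad\mathcal S_Y:=\{M\in\mathcal S\mid P_YM=0\}.$$

These are regarded as spaces of mappings into $Y$ and into $U\cap Y^\perp$, respectively. If $Y'\subset U$ is orthogonal to $Y$, then

$$\dim\mathcal S=\dim P_Y\mathcal S+\dim\mathcal S_Y,\qquad\dim P_{Y\oplus Y'}\mathcal S=\dim P_Y\mathcal S+\dim P_{Y'}\mathcal S_Y. \tag{2.2}$$

The space $\mathcal S|_Z$ of restrictions to a subspace $Z\subset X$ satisfies

$$\dim\mathcal S\le\dim\mathcal S|_Z+\operatorname{codim}Z\cdot\dim U. \tag{2.3}$$

A property holds for *generic* points of a vector space if it holds outside a proper algebraic subset. Finitely many generic properties hold simultaneously on a dense set.

**Definition 2.1.** The space $\mathcal S$ is *surjective at* $x=(x_1,\dots,x_k)\in X^k$ if the mapping $M\mapsto(Mx_1,\dots,Mx_k)$ sends $\mathcal S$ onto $U^k$. A *relation at* $x$ is a tuple $(a_1,\dots,a_k)\in U^k$ with

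$$\sum_{i=1}^ka_i^\top Mx_i=0\quad\text{for all }M\in\mathcal S. \tag{2.4}$$

Given a smooth submanifold $N\subset X^k$, we call $\mathcal S$ *deficient on* $N$ if there is a nonempty relatively open subset of $N$ at no point of which $\mathcal S$ is surjective.

**Remark 2.2.** a) Surjectivity at $x$ fails exactly if there is a nonzero relation at $x$. The points where it fails form an algebraic subset of $X^k$, which is invariant under invertible linear recombinations of $x_1,\dots,x_k$. In particular, a space that is deficient on an open subset of $X^k$ is surjective nowhere.

b) Suppose that $\mathcal S_Y$ is surjective at $x$. If $P_Y\mathcal S$ attains the values $(P_Yu_1,\dots,P_Yu_k)$ at $x$, then $\mathcal S$ attains $(u_1,\dots,u_k)$, since the components in $Y^\perp$ can be corrected by a member of $\mathcal S_Y$. □

### 2.2. A dimension estimate

In this subsection, $N\subset X^k$ is a smooth submanifold of codimension $c$, and $\kappa:=k+c-2$.

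**Lemma 2.3.** *Suppose that $\mathcal S$ is deficient on $N$, and let $u:=\dim U$. Then there is a subspace $W\subset U$ of some dimension $\rho\ge1$ with*

$$\dim P_W\mathcal S\le\Delta(u)-\Delta(u-\rho)+\kappa\rho.$$

*Proof.* On some nonempty open subset of $N$, the mapping $M\mapsto(Mx_1,\dots,Mx_k)$ has constant rank less than $ku$. After shrinking this subset, we can choose a nonzero relation $(a_1(x),\dots,a_k(x))$ that depends smoothly on $x$ and whose members span a space of constant dimension $\rho\ge1$.

Fix a point $x^0$ of this subset. We recombine the $x_i$ by a constant invertible matrix and the $a_i$ by its inverse transpose, which preserves (2.4). In this way we arrange that $a_1(x^0),\dots,a_\rho(x^0)$ are independent and that $a_i(x^0)=0$ for $i>\rho$. Let $W$ be their span. For $i>\rho$ and $x$ near $x^0$, the vector $a_i(x)$ is a combination of $a_1(x),\dots,a_\rho(x)$ with smooth coefficients that vanish at $x^0$. Hence its derivatives at $x^0$ lie in $W$.

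Let $\mathcal S^0$ consist of all $M\in\mathcal S$ with

$$Mx_i^0=0\quad(i\le\rho),\qquad P_WMx_i^0=0\quad(i>\rho).$$

By (2.4), the first $\rho u$ of these scalar equations are dependent. Thus $\mathcal S^0$ has codimension at most $\rho u-1+\rho(k-\rho)$ in $\mathcal S$.

For $M\in\mathcal S^0$, differentiate (2.4) at $x^0$ along a tangent vector $\xi=(\xi_1,\dots,\xi_k)$ of $N$. All terms with a derivative of some $a_i$ vanish, and we obtain

$$\sum_{i\le\rho}a_i(x^0)^\top M\xi_i=0.$$

As a linear form on $X^k$, the left-hand side determines $P_WM$. It lies in the annihilator of the tangent space, which has dimension $c$. Therefore $\dim P_W\mathcal S^0\le c$, and

$$\dim P_W\mathcal S\le\rho(u+k-\rho)-1+c.$$

The asserted bound exceeds this number by $(\rho-1)(\rho-2)/2+(\rho-1)c\ge0$. □

**Theorem 2.4.** *Suppose that $\mathcal S$ is deficient on $N$. Let $Y\subset U$ be a subspace of least dimension $r$ such that $P_Y\mathcal S$ is deficient on $N$. Then $r\ge1$, and every subspace $W\subset Y$ of dimension $j$ satisfies*

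$$\dim(P_Y\mathcal S)_W\le\Delta(r-j)+\kappa(r-j).$$

*In particular, $\dim P_Y\mathcal S\le\Delta(r)+\kappa r$.*

*Proof.* A space of mappings into $\{0\}$ is surjective everywhere, so $r\ge1$. Put $\mathcal R:=P_Y\mathcal S$, and let $N_0\subset N$ be a nonempty open set on which $\mathcal R$ is nowhere surjective. We use downward induction on $j$, the case $j=r$ being trivial.

Let $j<r$. By the minimality of $r$, the space $P_W\mathcal R$ is surjective at some point of $N_0$, and hence on a nonempty open set $N_1\subset N_0$. By Remark 2.2 b), $\mathcal R_W$ is surjective at no point of $N_1$. Lemma 2.3, with $u=r-j$, gives a subspace $W'\subset Y\cap W^\perp$ of dimension $\rho\ge1$ such that

$$\dim P_{W'}\mathcal R_W\le\Delta(r-j)-\Delta(r-j-\rho)+\kappa\rho.$$

Adding the induction hypothesis for $\mathcal R_{W\oplus W'}$ and using (2.2) completes the proof. □

For $k=1$ and $c=0$, the last bound in the theorem reads $r(r-1)/2$. This case is a dual form of Atkinson's bound [1].

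## 3. Admissible spaces

We first express the failure of the error bound by a complementarity analogue of a Jordan chain. Section 3.2 proves the dimension bound, and Section 3.3 settles the case of equality. Examples and the consequences for symmetric $B$ follow in Sections 3.4 and 3.5.

### 3.1. Chains

**Definition 3.1.** A *chain* of $M\in\mathbb R^{n\times n}$ is a triple $(v,w,\sigma)$ with $v,w\in\mathbb R^n$, $v\ne0$ and $\sigma\in\{-1,1\}$, such that

$$\min\{v+tw,\;Mv+t(Mw+\sigma Bv)\}=0\quad\text{for all small }t\ge0.$$

The chain is *simple* if $\sigma=1$, $Mv=0$, and $w_i=0$ whenever $v_i=0$.

If $(v,w,1)$ is a simple chain of $M$, then $(v,w/\tau,1)$ is a simple chain of $\tau M$ for every $\tau\neq0$.

**Lemma 3.2.** *Let $M=\lambda^*B-A$, let $\sigma\in\{-1,1\}$, and let $p\ge1$ be an integer. Suppose that polynomial curves $x(t),y(t)$ with $x(0)\ne0$ satisfy*

$$\min\{x(t),y(t)\}=0,\qquad(M+\sigma tB)x(t)=y(t)+O(t^{p+1}) \tag{3.1}$$

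*for small $t\ge0$. Then $x^*:=x(0)$ belongs to $X^*$, and (1.2) fails for every $\gamma>1/(p+1)$.*

*Proof.* Multiplying the second equation in (3.1) by $x(t)^\top$ gives

$$f(x(t))=\lambda^*+\sigma t+O(t^{p+1}).$$

Hence $H(x(t))=y(t)+O(t^{p+1})$ and $F(x(t))=O(t^{p+1})$. In particular, $x^*\in X^*$.

Every value of $f$ on $X^*$ is a root of one of the nonzero polynomials $\det(\lambda B_{JJ}-A_{JJ})$, where $J$ is a nonempty index set. There are finitely many such roots, so $f=\lambda^*$ on $X^*$ near $x^*$. Since $f$ is Lipschitz continuous near $x^*$, it follows that $\operatorname{dist}[x(t),X^*]\ge c_0t$ for some $c_0>0$ and small $t>0$. This is incompatible with (1.2) if $(p+1)\gamma>1$. □

**Lemma 3.3.** *No member of an admissible space has a chain. Conversely, a linear space that contains $B$, and no member of which has a chain, is admissible.*

*Proof.* A chain of $M$ yields (3.1) with $p=1$. So the first statement follows from Lemma 3.2 with $A=-M$ and $\lambda^*=0$.

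For the converse, let $A$ be a member of the space and let $x^*\in X^*$. Then $M:=f(x^*)B-A$ is a member as well. Put

$$\mu(x):=-\frac{(x^*)^\top(M+M^\top)x}{(x^*)^\top Bx^*},\qquad y(x):=Mx+\mu(x)Bx^*.$$

By [6, Corollary 3.9 and Lemmas 3.13–3.15], $F$ provides a local error bound at $x^*$ if and only if, for all $x$ near $x^*$, the equation $\min\{x,y(x)\}=0$ implies $\min\{x,Mx\}=0$.

If the bound fails, there are thus points $x$ arbitrarily close to $x^*$ with $\min\{x,y(x)\}=0$ and $\mu(x)\ne0$. We have $y(x^*)=Mx^*$. For $x$ close enough, the positive components of $x^*$ and $y(x^*)$ remain positive in $x$ and $y(x)$. Therefore $x^\top y(x^*)=(x^*)^\top y(x)=0$, and all convex combinations of the pairs $(x^*,y(x^*))$ and $(x,y(x))$ are complementary. Hence $\big(x^*,\,(x-x^*)/|\mu(x)|,\,\operatorname{sign}\mu(x)\big)$ is a chain of $M$. □

### 3.2. The dimension bound

A subspace $U\subset\mathbb R^n$ need not contain any vector $Bv$ with $0\ne v\ge0$. The next lemma shows that complementary slack variables make up for this without loss of dimension.

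**Lemma 3.4.** *Let $U\ne\{0\}$ be a subspace of $\mathbb R^n$. Then there are a nonempty index set $J$, a subspace $Z$ of vectors supported in $J$, a linear bijection $Q:Z\to U$, and a nonempty open set $\Omega\subset Z$ such that*

$$v_J>0,\qquad(Q+B)v\ge0,\qquad((Q+B)v)_J=0\quad\text{for all }v\in\Omega.$$

*Proof.* Since $B$ is positive definite, the problem $\min\{v,q+Bv\}=0$ has a unique solution $v(q)$ for each $q\in\mathbb R^n$, and $v(q)$ is continuous in $q$, see [3]. Choose $q^0\in U$ such that the support $J$ of $v^0:=v(q^0)$ has maximal cardinality. As $U$ contains a vector with a negative component, $J$ is nonempty. If $q\in U$ and $v(q)$ has support $J$, then continuity and maximality show that the same holds for all nearby $q'\in U$. For these vectors,

$$v(q')_J=-B_{JJ}^{-1}q'_J. \tag{3.2}$$

We claim that $q\mapsto q_J$ is injective on $U$. Otherwise, there is $d\in U$ with $d_J=0$ and with a negative component. Let $\tau_0\ge0$ be the largest $\tau$ for which $q^0+\tau d+Bv^0\ge0$. Then $v(q^0+\tau_0d)=v^0$. By (3.2), we still have $v(q^0+\tau d)=v^0$ for $\tau$ slightly greater than $\tau_0$. This contradicts the choice of $\tau_0$.

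Thus the right-hand side of (3.2), extended by zeros outside $J$, defines an injective linear mapping on $U$. Let $Z$ be its range, $Q$ its inverse, and $\Omega$ the image of a small open neighborhood of $q^0$ in $U$. □

**Lemma 3.5.** *Let $\mathcal V\subset\mathbb R^{n\times n}$ be a linear space and $p\ge1$ an integer. Suppose that some subspace $Y\subset\mathbb R^n$, of dimension $j$, satisfies*

$$\dim\mathcal V_Y>\Delta(n)-\Delta(j)+(p-1)(n-j). \tag{3.3}$$

*Then some $M\in\mathcal V$ has a simple chain and admits curves as in Lemma 3.2 with $\sigma=1$.*

*Proof.* Take $Y$ of maximal dimension subject to (3.3). Then $Y\ne\mathbb R^n$, and we apply Lemma 3.4 to $U:=Y^\perp$. The subspace $Z$ has codimension $j$ in $\mathbb R^n$.

Assume that $\mathcal V_Y|_Z$ is deficient on $\Omega\times Z^p$. Theorem 2.4, with $k=p+1$ and $c=0$, together with (2.3) gives a subspace $Y'\subset U$ of dimension $r\ge1$ such that

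$$\dim P_{Y'}\mathcal V_Y\le\Delta(r)+(p-1)r+jr=\Delta(j+r)-\Delta(j)+(p-1)r.$$

By (2.2), $Y\oplus Y'$ then satisfies (3.3), contrary to the choice of $Y$.

Hence $\mathcal V_Y$ is surjective at some $(v_0,\dots,v_p)\in\Omega\times Z^p$. Choose $M\in\mathcal V_Y$ with

$$Mv_0=0,\qquad Mv_i=Qv_{i-1}\quad(i=1,\dots,p).$$

Put $x(t):=\sum_{i=0}^pt^iv_i$ and $y(t):=t(Q+B)x(t)$. For small $t\geq0$ we have $x(t)\in\Omega$, so that $\min\{x(t),y(t)\}=0$. Moreover,

$$(M+tB)x(t)=y(t)-t^{p+1}Qv_p.$$

Finally, $Mv_1+Bv_0=(Q+B)v_0$ is nonnegative and vanishes on $J$. Thus $(v_0,v_1,1)$ is a simple chain. □

**Theorem 3.6.** *Let $B$ be positive definite and $p\ge1$ an integer. Every linear space $\mathcal V\subset\mathbb R^{n\times n}$ with*

$$\dim\mathcal V>\frac{n(n+1)}2+(p-1)n$$

*contains a matrix $A$ such that, at some $x^*\in X^*$, the mapping $F$ provides no local error bound with exponent greater than $1/(p+1)$. In particular, every admissible space has dimension at most $n(n+1)/2$.*

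*Proof.* Apply Lemma 3.5 with $Y=\{0\}$, and then Lemma 3.2 with $A=-M$ and $\lambda^*=0$. □

### 3.3. The case of equality

Let $A_{[m]}$ denote the leading $m\times m$ block of $A=(a_{ij})$. Recall that a symmetric matrix $K$ is *strictly copositive* if $v^\top Kv>0$ for all nonzero $v\ge0$.

**Definition 3.7.** Let $n\ge2$. A space $\mathcal V$ is *standard* for $B$ if, after one and the same permutation of the rows and columns of all matrices, there are $m\in\{2,\dots,n\}$ and $G\in\mathbb R^{m\times m}$ with the following properties:

a) $GB_{[m]}$ is symmetric and strictly copositive, and $G$ is diagonal if $m\ge3$.

b) $b_{ij}>0$ whenever $i>m$ and $j\le i$.

c) $\mathcal V$ consists of all $A$ such that $GA_{[m]}$ is symmetric and, for each $i>m$, the vector $(a_{i1},\dots,a_{ii})$ is a multiple of $(b_{i1},\dots,b_{ii})$.

**Lemma 3.8.** *Every standard space is admissible and has dimension $\Delta(n)$.*

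*Proof.* If $m\ge3$, then a) forces the diagonal of $G$ to be positive. If $m=2$, then $G\ne0$, and the symmetry of $GA_{[2]}$ is one nontrivial equation. In both cases the leading block has $\Delta(m)$ free parameters. Each $i>m$ contributes one multiplier and $i-1$ entries above the diagonal. Thus $\dim\mathcal V=\Delta(n)$.

Since $B\in\mathcal V$, it remains by Lemma 3.3 to exclude a chain $(v,w,\sigma)$ of a matrix $M\in\mathcal V$. Let $J$ be the union of the supports of $v$ and $w$. By Definition 3.1, we have $v\ge0$, and the vectors

$$y:=Mv,\qquad z:=Mw+\sigma Bv$$

vanish on $J$. Let $i:=\max J$.

Suppose first that $i>m$ or $J=\{i\}$. On the columns in $J$, row $i$ of $B$ is then positive, and row $i$ of $M$ is a multiple of it, with some factor $\mu$. From $0=y_i=\mu(Bv)_i$ and $(Bv)_i>0$ we get $\mu=0$. But then $z_i=\sigma(Bv)_i\ne0$, a contradiction.

Otherwise, $J\subset\{1,\dots,m\}$, and either $G$ is diagonal or $J=\{1,\dots,m\}$. Truncating all vectors to their first $m$ components, we obtain

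$$0=v^\top Gz-w^\top Gy=\sigma\,v^\top GB_{[m]}v,$$

which contradicts a). □

The converse will be proved by induction on $n$. The next four lemmas use the following assumption.

**Assumption 1.** We have $n\ge3$, and $\mathcal V$ is an admissible space of dimension $\Delta(n)$.

Adding a multiple of $B$ to $A$ does not change $F$. Hence $\mathcal V+\mathbb RB$ is admissible, and Theorem 3.6 shows that $B\in\mathcal V$. No member of $\mathcal V$ has a chain. Therefore Lemma 3.5 with $p=1$ and (2.2) give

$$\dim P_Y\mathcal V\ge\Delta(\dim Y)\quad\text{for every subspace }Y\subset\mathbb R^n. \tag{3.4}$$

We call $Y$ *tight* if equality holds in (3.4).

**Lemma 3.9.** *Under Assumption 1, let $Y$ be tight with $j:=\dim Y\ge1$.*

a) *Let $X\subset\mathbb R^n$ be a subspace of codimension less than $j$, and let $X_0$ be $X$ or a hyperplane of $X$. Then $\mathcal V_Y$ is surjective at generic points of $X_0\times X$.*

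b) *Every nonempty smooth submanifold of $\mathbb R^n\times\mathbb R^n$ of codimension less than $j$ contains a point at which $\mathcal V_Y$ is surjective.*

*Proof.* Assume that $\mathcal V_Y$ is surjective nowhere on $X\times X$, or nowhere on a manifold as in b). Theorem 2.4 with $k=2$, combined with (2.3) in the first case, yields $Y'\subset Y^\perp$ of dimension $\rho\ge1$ with

$$\dim P_{Y'}\mathcal V_Y\le\Delta(\rho)+(j-1)\rho.$$

By (2.1) and (2.2), $Y\oplus Y'$ violates (3.4). This proves b), and it shows that $\mathcal V_Y$ is surjective at some pair in $X\times X$. An invertible recombination moves the first vector of this pair into $X_0$. Now a) follows from Remark 2.2 a). □

If $v>0$, then no $M\in\mathcal V$ satisfies $Mv=0$ and $Mw=-Bv$, because $(v,w,1)$ would be a chain. So $\mathcal V$ is deficient on $\mathbb R^n\times\mathbb R^n$. For Lemmas 3.10–3.12, we fix a subspace $Y$ of least dimension $r$ such that

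$$\mathcal S:=P_Y\mathcal V$$

is deficient on $\mathbb R^n\times\mathbb R^n$. By Theorem 2.4 and (3.4), $Y$ is tight, and

$$\dim\mathcal S=\Delta(r),\qquad\dim\mathcal S_W\le\Delta(r-\dim W)\quad\text{for all subspaces }W\subset Y. \tag{3.5}$$

**Lemma 3.10.** *Under Assumption 1, let $r=1$. Then, after a permutation, the last row $b^\top$ of $B$ is positive, the space $\widehat{\mathcal V}:=\{M_{[n-1]}\mid M\in\mathcal V\}$ is admissible for $B_{[n-1]}$ and has dimension $\Delta(n-1)$, and*

$$\mathcal V=\{M\mid M_{[n-1]}\in\widehat{\mathcal V},\ e_n^\top M\in\mathbb Rb^\top\}. \tag{3.6}$$

*Proof.* Let $Y=\mathbb Rs$. As a first step, we show that $s$ has only one nonzero component. Assume that, say, $s_1\ne0$ and $s_2\ne0$. For $i\in\{1,2\}$ and every $v\in\mathbb R^n$, we can choose $\sigma\in\{-1,1\}$ and $\tau\ge0$ such that

$$q^i(v):=\tau e_i-\sigma Bv\in Y^\perp.$$

Let $v,w\in e_1^\perp$ with $v_l>0$ for all $l\ne1$. Then no $M\in\mathcal V_Y$ satisfies $Mv=0$ and $Mw=q^1(v)$, as this would give a chain. By Theorem 2.4, there is $Y'\subset Y^\perp$ of dimension $\rho\ge1$ such that the restriction of $P_{Y'}\mathcal V_Y$ to $e_1^\perp$ has dimension at most $\Delta(\rho)$. On the other hand, (2.2) and (3.4) give

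$$\dim P_{Y'}\mathcal V_Y\ge\Delta(\rho+1)-1=\Delta(\rho)+\rho.$$

Comparison with (2.3) shows that $Y\oplus Y'$ is tight and that $P_{Y'}\mathcal V_Y$ contains $ue_1^\top$ for every $u\in Y'$.

Apply Lemma 3.9 a) to $Y\oplus Y'$, with $X=e_2^\perp$ and $X_0=e_1^\perp\cap e_2^\perp$. We find that $\mathcal V_{Y\oplus Y'}$ is surjective at some pair $(v,w)$ with

$$v_1=v_2=0,\qquad v_l>0\quad(l\ge3),\qquad w_1=1,\qquad w_2=0.$$

For $u:=P_{Y'}q^2(v)$, the mapping $ue_1^\top$ sends $(v,w)$ to $(0,u)$. By Remark 2.2 b), some $M\in\mathcal V_Y$ satisfies $Mv=0$ and $Mw=q^2(v)$. This matrix has a chain, a contradiction.

After a permutation, we thus have $Y=\mathbb Re_n$. Since $\dim\mathcal S=1$ and $B\in\mathcal V$, the last row of each $M\in\mathcal V$ is a multiple of $b^\top$.

As a second step, we show that $b\ge0$. Otherwise the hyperplane $b^\perp$ contains a positive vector, because $b_{nn}>0$. By Lemma 3.9 a), $\mathcal V_Y$ is surjective at some $(v,w)$ with $v>0$ and $b^\top v=0$. Then $Bv\in Y^\perp$, so some $M\in\mathcal V_Y$ has $Mv=0$ and $Mw=-Bv$. This again gives a chain.

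As a third step, we prove (3.6). Assume that $\dim\widehat{\mathcal V}>\Delta(n-1)$. By Lemma 3.5, there is $M\in\mathcal V$ such that $M_{[n-1]}$ has a simple chain $(v,w,1)$ with respect to $B_{[n-1]}$. Let $\mu b^\top$ be the last row of $M$. Replacing $(M,w)$ by $(-M,-w)$ if necessary, we may assume that $\mu\ge0$. Extend $v$ and $w$ by a zero. For small $t\ge0$, the last component of $Mv+t(Mw+Bv)$ is

$$\mu\,b^\top(v+tw)+t\,b^\top v\ge0.$$

So $M$ has a chain, which is impossible. Hence $\dim\widehat{\mathcal V}\le\Delta(n-1)$. The right-hand side of (3.6) contains $\mathcal V$ and has dimension $\dim\widehat{\mathcal V}+n$. This proves (3.6) and $\dim\widehat{\mathcal V}=\Delta(n-1)$.

If $b_{nl}=0$ for some $l<n$, then $-Be_le_n^\top$ belongs to $\mathcal V$ by (3.6) and has the chain $(e_l,e_n,1)$. Thus $b>0$. Finally, suppose that a member of $\widehat{\mathcal V}$ has a chain $(v,w,\sigma)$. By (3.6), it is the leading block of some $M\in\mathcal V$ with last row $b^\top$. After extending $v,w$ by a zero, we have $(Mv)_n=b^\top v>0$ and obtain a chain of $M$. So no member of $\widehat{\mathcal V}$ has a chain. Since $B_{[n-1]}\in\widehat{\mathcal V}$, this space is admissible by Lemma 3.3. □

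**Lemma 3.11.** *Under Assumption 1, let $r\ge2$. Then there is $G\in\mathbb R^{n\times n}$ with range $Y$ such that*

$$\mathcal S=\{KG\mid K:Y\to Y\text{ is linear and symmetric}\}. \tag{3.7}$$

*Proof.* Call $v$ *regular* if $\mathcal Sv=Y$. Regular vectors exist, since otherwise Theorem 2.4 with $k=1$ and $c=0$ would contradict (3.4). Hence generic vectors are regular. For regular $v$, the space

$$\mathcal T^v:=\{M\in\mathcal S\mid Mv=0\}$$

has dimension $\Delta(r)-r=\Delta(r-1)$. As $\mathcal S$ is surjective at no pair, $\mathcal T^v$ is surjective at no single vector.

Let $W\subset Y$ be a subspace of least dimension $\rho(v)$ such that $P_W\mathcal T^v$ is deficient on $\mathbb R^n$. Theorem 2.4 with $k=1$, together with (2.2) and (3.5), gives

$$\Delta(r-1)\le\Delta(\rho(v)-1)+\Delta(r-\rho(v)).$$

By (2.1), it follows that $\rho(v)\in\{1,r\}$. Here $\rho(v)=1$ means that the ranges of the members of $\mathcal T^v$ do not span $Y$.

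*Step 1: if $\rho(v)=r$, then every vector of $Y$ lies in the range of some member of $\mathcal T^v$.*

Consider the open set of vectors $w$ for which $\dim\mathcal T^vw$ is maximal. A relation $a\in Y$ of $\mathcal T^v$ at such a point extends locally to a smooth family of relations. Differentiating, as in Lemma 2.3, gives

$$M\in\mathcal T^v,\quad Mw=0\quad\Longrightarrow\quad a^\top M=0. \tag{3.8}$$

The projection of $\mathcal T^v$ onto the span of all these relations is deficient, so this span is $Y$. Choose such points $w_1,\dots,w_r$, with relations $a_1,\dots,a_r$ that form a basis of $Y$. Let $u_1,\dots,u_r$ be the dual basis.

For $M\in\mathcal T^v$, put $m_{ij}:=a_i^\top Mw_j$, so that $m_{ii}=0$. If $m_{ij}=0$ for all $i>j$, then (3.8) yields in turn $Mw_1=0$, $a_1^\top M=0$, $Mw_2=0$, and so on, and finally $M=0$. Since $\dim\mathcal T^v=\Delta(r-1)$, the numbers $m_{ij}$ with $i>j$ can therefore be prescribed arbitrarily. The same holds for any other ordering of the indices.

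Given $j\ge2$, use an ordering that ends with $1,j$. Prescribe $m_{j1}=1$, and let all other entries below the diagonal be zero. The same successive use of (3.8) shows that the resulting mapping $M^j$ satisfies

$$M^jw_1=u_j,\qquad M^jw_j=c_ju_1,\qquad M^jw_l=0\quad(l\ne1,j)$$

for some number $c_j$. We have $c_j\ne0$, since otherwise (3.8) would give $a_j^\top M^j=0$. Thus, for each nonzero $(\mu_2,\dots,\mu_r)$, the range of $\sum_j\mu_jM^j$ contains $u_1$ and $\sum_j\mu_ju_j$. This proves Step 1.

*Step 2: $\rho(v)=1$ for all regular $v$.*

Assume that $\rho(v^0)=r$ for some regular $v^0$. The space $\mathcal T^v$ has a basis that depends rationally on $v$ and is defined at $v^0$. Hence the ranges of its members span $Y$ for generic $v$, that is, $\rho(v)=r$ for generic $v$. Consider the semialgebraic set

$$\Sigma:=\{(v,w)\mid v>0,\ \ Mv=0\text{ and }Mw=-P_YBv\text{ for some }M\in\mathcal S\}.$$

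For generic $v>0$, we have $q:=-P_YBv\ne0$, and Step 1 provides $M\in\mathcal T^v$ whose range contains $q$. By rescaling $M$, we see that $(v,w)\in\Sigma$ whenever $Mw$ is a nonzero multiple of $q$. These $w$ form a set of dimension $\dim\ker M+1\ge n-r+1$.

Hence $\dim\Sigma\ge2n-r+1$, and $\Sigma$ contains a smooth manifold of codimension at most $r-1$, see [2] for these facts on semialgebraic sets. By Lemma 3.9 b), $\mathcal V_Y$ is surjective at some $(v,w)\in\Sigma$. Remark 2.2 b) then gives $M\in\mathcal V$ with $Mv=0$ and $Mw=-Bv$. Since $v>0$, this matrix has a chain, a contradiction.

*Step 3: construction of $G$.*

By Step 2, each regular $v$ has a nonzero vector $a(v)\in Y$ with $\mathcal T^v\subset\mathcal S_{\mathbb Ra(v)}$. By (3.5), these two spaces are equal. Since $a(v)^\top M$ depends only on $Mv$, and $\mathcal Sv=Y$, there is a linear mapping $G_v:\mathbb R^n\to Y$ with

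$$a(v)^\top Mx=(G_vx)^\top Mv\quad\text{for all }M\in\mathcal S,\ x\in\mathbb R^n. \tag{3.9}$$

Fix a regular $v$. If $x$ is regular and $a(x)$ is parallel to $a(v)$, then $\mathcal T^x=\mathcal T^v$, so $x$ lies in the common kernel of $\mathcal T^v\neq\{0\}$. Thus $a(x)$ and $a(v)$ are independent for generic $x$.

For such $x$, (3.5) gives $\dim(\mathcal T^v\cap\mathcal T^x)\le\Delta(r-2)$. The mapping $M\mapsto(Mv,Mx)$ therefore has rank at least $2r-1$ on $\mathcal S$, and any two nonzero relations at $(v,x)$ are proportional. By (3.9), both $(G_vx,-a(v))$ and $(a(x),-G_xv)$ are such relations. So $G_vx$ is a nonzero multiple of $a(x)$ for generic $x$.

It follows that all $G_v$ have rank at least two and that any two of them have linearly dependent values at every point. Such linear mappings are proportional. Let $G$ be one of them. For generic $v$, we may take $a(v)=Gv$, and (3.9) becomes

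$$(Gv)^\top Mx=c(v)\,(Gx)^\top Mv$$

with a number $c(v)$. Setting $x=v$ and using $\mathcal Sv=Y$ gives $c(v)=1$. Hence $G^\top M$ is symmetric for all $M\in\mathcal S$.

In particular, the projection of $\mathcal S$ onto the range of $G$ is deficient on $\mathbb R^n\times\mathbb R^n$. By the minimality of $r$, this range is $Y$. If $Gx=0$ and $M\in\mathcal S$, then $G^\top Mx=M^\top Gx=0$, and thus $Mx=0$. So $M=KG$ for a linear mapping $K:Y\to Y$, which is symmetric because $G^\top KG$ is. Both sides of (3.7) have dimension $\Delta(r)$, so they are equal. □

We will use the following elementary fact. If $v,w$ are independent and $v^\top q=0$, then there is a symmetric $K$ with $Kv=0$ and $Kw=q$.

**Lemma 3.12.** *In the setting of Lemma 3.11, we have $r=n$, the matrix $G$ is diagonal and invertible, and $\mathcal V=\{M\mid GM\text{ is symmetric}\}$.*

*Proof.* Call an index $i$ *exceptional* if $G$ has rank at most one on $e_i^\perp$. We first show that, if $i$ is not exceptional, row $i$ of $G$ vanishes outside the diagonal.

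Assume the contrary. By Lemma 3.9 a), we can choose $v,w\in e_i^\perp$ such that $v_l>0$ for $l\ne i$, the vectors $Gv,Gw$ are independent, $(Gv)_i\ne0$, and $\mathcal V_Y$ is surjective at $(v,w)$. Choose $\sigma\in\{-1,1\}$ and $\tau\ge0$ such that $q:=\tau e_i-\sigma Bv$ is orthogonal to $Gv$. By (3.7) and the fact above, $\mathcal S$ attains $(0,P_Yq)$ at $(v,w)$. By Remark 2.2 b), some $M\in\mathcal V$ has $Mv=0$ and $Mw=q$. Then $(v,w,\sigma)$ is a chain, a contradiction.

Next we show that $G$ has exactly $r$ nonzero columns. If no index is exceptional, which is always so for $r\ge3$, then $G$ is diagonal and this is clear. Let $r=2$, let $i$ be exceptional, and assume that $G$ has at least three nonzero columns. The columns other than column $i$ are parallel, and at least two of them are nonzero. Hence $i$ is the only exceptional index. Some row $l\ne i$ of $G$ is nonzero, and its only nonzero entry lies in column $l$. Then column $l$ is parallel to no other nonzero column, a contradiction.

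Assume now that $r<n$. Let $X_0$ be spanned by the $n-r$ unit vectors $e_l$ with $Ge_l=0$, and let $X:=X_0+\mathbb Re_i$ for some $e_i\notin X_0$. By Lemma 3.9 a), $\mathcal V_Y$ is surjective at a pair $(v,w)\in X_0\times X$ with $w_i>0$ and $v_l>0$ for all $e_l\in X_0$. Since $P_YB\in\mathcal S$ and $Gv=0$, equation (3.7) gives $Bv\in Y^\perp$. So some $M\in\mathcal V_Y$ has $Mv=0$ and $Mw=-Bv$, and $(v,w,1)$ is a chain.

This contradiction shows that $r=n\ge3$. Hence $G$ is diagonal and invertible, and $\mathcal V=\mathcal S$ has the stated form by (3.7). □

**Theorem 3.13.** *Let $n\ge2$ and let $B$ be positive definite. A linear space $\mathcal V\subset\mathbb R^{n\times n}$ is admissible and has dimension $n(n+1)/2$ if and only if it is standard.*

*Proof.* One direction is Lemma 3.8. For the other, let $\mathcal V$ be admissible of dimension $\Delta(n)$. As before, $B\in\mathcal V$. We use induction on $n$.

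If $n=2$, then $\mathcal V$ is the kernel of a linear form. Every linear form on $\mathbb R^{2\times2}$ can be written as $M\mapsto(GM)_{12}-(GM)_{21}$, so

$$\mathcal V=\{M\mid GM\text{ is symmetric}\} \tag{3.10}$$

for some $G$. If $n\ge3$ and $r=1$, then Lemma 3.10 and the induction hypothesis for $\widehat{\mathcal V}$ show that $\mathcal V$ is standard. If $n\ge3$ and $r\ge2$, then Lemma 3.12 gives (3.10) with an invertible diagonal $G$.

In the two cases leading to (3.10), $GB$ is symmetric. It remains to show that $GB$ or $-GB$ is strictly copositive. Otherwise, $v^\top GBv=0$ for some nonzero $v\ge0$. Take $w\ge0$ independent of $v$. For $n=2$, the matrix $M$ with $Mv=0$ and $Mw=-Bv$ satisfies $v^\top GMw=0=w^\top GMv$, so it lies in $\mathcal V$. For $n\ge3$, we obtain such a member of $\mathcal V$ as $M=G^{-1}K$, where $K$ is symmetric with $Kv=0$ and $Kw=-GBv$. In both cases $(v,w,1)$ is a chain of $M$, which is impossible. □

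### 3.4. Discussion of the results

The first two examples show the two ways in which a standard space can differ from a scaled symmetric one. The third concerns the exponent in Theorem 3.6.

**Example 3.14.** Let $n=2$ and $B=I$, and let all entries of $G$ equal one. The corresponding standard space consists of all matrices whose two column sums agree. It contains the nilpotent matrix $\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$. Thus a Jordan block need not destroy the error bound. □

**Example 3.15.** For $n=3$, $m=2$ and $G=I$, Lemma 3.8 gives a local error bound at every solution for

$$B=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad A=\begin{pmatrix}\alpha_1&\alpha_2&\alpha_4\\\alpha_2&\alpha_3&\alpha_5\\\alpha_6&\alpha_6&2\alpha_6\end{pmatrix},\qquad\alpha\in\mathbb R^6.$$

Now let $n\geq2$, and let $B$ be any positive definite matrix with positive entries below the diagonal. Take $m=2$ and $G=\begin{pmatrix}0&b_{21}\\0&b_{22}\end{pmatrix}$. The resulting standard space is

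$$\{DB+T\mid D\text{ is diagonal},\ T\text{ is strictly upper triangular}\}.$$

It has dimension $n(n+1)/2$ and involves no symmetry of $A$ or $B$. □

**Example 3.16.** Let $B$ have positive entries, and let $1\le p\le n$. Consider all $A$ such that, for each $i>p$, we have $(a_{i1},\dots,a_{ii})=\mu_i(b_{i1},\dots,b_{ii})$ for some $\mu_i$. They form a space of dimension $\Delta(n)+p(p-1)/2$. We claim that (1.2) holds with $\gamma=1/p$ for each such $A$ and each $x^*\in X^*$.

For $x$ near $x^*$, put $\delta:=\|F(x)\|$ and $J:=\{i\mid x_i>H_i(x)\}$. Then $J$ contains the support of $x^*$, and

$$(f(x)B_{JJ}-A_{JJ})x_J=O(\delta).$$

If $i:=\max J>p$, then row $i$ gives $f(x)-\mu_i=O(\delta)$. Otherwise $|J|\le p$ and $\det(f(x)B_{JJ}-A_{JJ})=O(\delta)$. In both cases, one of finitely many nonzero polynomials of degree at most $p$ has the value $O(\delta)$ at $f(x)$. Therefore $f(x)-f(x^*)=O(\delta^{1/p})$, and

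$$\min\{x,(f(x^*)B-A)x\}=O(\delta^{1/p}).$$

The claim follows because, near a solution of a linear complementarity problem, the distance to its solution set is at most a constant times this residual [11].

For $p=2$, we see that the exponent $1/2$, which Theorem 3.6 gives for spaces of dimension $\Delta(n)+1$, cannot be lowered in general. We do not know whether the term $(p-1)n$ in that theorem is optimal for $p\ge2$. □

### 3.5. Application to symmetric problems

We return to the setting of [6, Corollary 3.18].

**Corollary 3.17.** *Let $B$ be symmetric and positive definite.*

a) *For every nonzero skew-symmetric matrix $C$, there is a symmetric matrix $S$ such that, for $A=S+C$, the mapping $F$ provides no local error bound with exponent greater than $1/2$ at some solution.*

b) *Let $n\ge3$. The symmetric matrices form the only admissible space of maximal dimension if and only if $B$ is irreducible and has no entrywise positive row.*

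c) *Let $n\ge3$ and $B=I$. The admissible spaces of maximal dimension are exactly the spaces $\{A\mid GA\text{ is symmetric}\}$ with a positive diagonal matrix $G$.*

*Proof.* a) The symmetric matrices and $C$ span a space of dimension $\Delta(n)+1$. By Lemma 3.5, some matrix $S'+\tau C$ with symmetric $S'$ has a simple chain. We have $\tau\ne0$, since the symmetric matrices form an admissible space. Then $M:=-S'/\tau-C$ has a simple chain as well, and Lemma 3.2 applies to $A=-M$ with $p=1$.

b) Suppose that $B$ has no positive row. Then every standard space has $m=n$ and a positive diagonal $G=(g_{ij})$. The matrix $GB$ is symmetric exactly if $g_{ii}=g_{jj}$ whenever $b_{ij}\ne0$, and in that case it is positive definite. So $G$ must be a multiple of $I$ if $B$ is irreducible, while a reducible $B$ allows other choices of $G$ and hence other spaces.

If $B$ has a positive row, say the last one, then $m=n-1$ and $G=I$ give a standard space that contains $e_1e_n^\top$. No scaling of the rows by nonzero factors makes this matrix symmetric. The assertion now follows from Theorem 3.13.

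c) The identity has no positive row, and every positive diagonal $G$ satisfies Definition 3.7 a). Thus Theorem 3.13 gives the stated list. □
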